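\documentclass[12pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[round]{natbib}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\E}{\mathbb E}
\renewcommand{\P}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\Cov}{\mathrm{Cov}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\X}{\bm X}
\newcommand{\Y}{\bm Y}
\newcommand{\Z}{\bm Z}
\newcommand{\T}{\bm T}
\newcommand{\W}{\bm W}
\newcommand{\law}{\mathcal L}
\newcommand{\G}{\mathcal G}
\newcommand{\Rany}{\mathcal R^{\mathrm{any}}}
\newcommand{\Rcons}{\mathcal R^{\mathrm{cons}}}

\title{The link function decides root-$n$ testability of conditional independence when a binary model for X is learned from proportionally many Gaussian covariates}
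\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Model-X tests of conditional independence place no restriction on the response, provided that the law of the predictor given the covariates is known. When this law is learned, Niu, Chakraborty, Dukes and Katsevich recover validity under a product-rate condition. They leave open the regime in which the dimension is proportional to the sample size. We treat this regime for a binary predictor that follows a regression model on standard Gaussian covariates, with known link, known coefficient norm and unknown direction. Suppose that the mean of the response is known up to an error that vanishes, but more slowly than $n^{-1/2}$. Under a fourth-moment bound, we find the exact maximin power of valid tests against local Gaussian linear alternatives, for all but countably many aspect ratios. The answer depends sharply on the link. For the complementary log-log and Cauchy links, the maximin power at every signal of order $n^{-1/2}$ equals the level, however small the aspect ratio. For the logistic link, all signals of larger order can be detected at every aspect ratio, by tests whose validity needs no assumption on the response. The probit link passes from the second behavior to the first at a critical aspect ratio.
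\end{abstract}

\section{Introduction}

\subsection{Conditional independence testing with a learned model for X}

Let $\X$ be a predictor, $\Y$ a response and $\Z\in\R^p$ a vector of covariates. We wish to test
\[
H_0:\ \Y\perp\!\!\!\perp\X\mid\Z
\]
at level $\alpha\in(0,1)$ from $n$ independent observations. For continuous $\Z$, validity over the whole null rules out nontrivial power \citep{SP}. The model-X (MX) approach of \citet{CFJL} shrinks the null by treating $\law(\X|\Z)$ as known. In exchange, it leaves $\law(\Y|\Z)$ free.

In applications, $\law(\X|\Z)$ has to be learned. \citet{NCDK} study what this does to the distilled conditional randomization test (dCRT) of \citet{LKJR}. They show that the dCRT is asymptotically valid, and equivalent to the generalized covariance measure (GCM) test, when the errors $E_x$ and $E_y$ of the two fitted conditional means vanish and satisfy
\begin{equation}\label{eq:product}
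E_xE_y=o_P(n^{-1/2}),
\end{equation}
along with regularity conditions. In fixed dimension they also prove an optimality theorem. Against $\Y=h\X/\sqrt n+\bm\xi$ with standard normal noise, the optimal power is
\begin{equation}\label{eq:gcm}
1-\Phi(z_{1-\alpha}-hs),\qquad s^2=\E[\Var[\X|\Z]].
\end{equation}
A counterexample for the dCRT leads them to suggest that learning the model for X in sample makes assumptions on $\law(\Y|\Z)$ unavoidable. They list high-dimensional optimality and the proportional regime as open problems.

For a Gaussian linear predictor and $p<n$, conditioning on a sufficient statistic avoids all assumptions on the response \citep{HJ}. This fails for a binary predictor with continuous covariates. Even in the logistic model, the sufficient statistic $\sum_iX_iZ_i$ and the covariates almost surely determine every $X_i$. We ask what \emph{any} test can achieve in the binary case when the dimension is proportional to the sample size.

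\subsection{Our contributions}

We work with standard Gaussian covariates and a correctly specified binary regression for $\X$, whose link and coefficient norm are known. Power is measured in the worst case over the unknown coefficient direction.

\begin{enumerate}
\item \textbf{No valid test beats a scalar measurement error model.} The quantity $s^2$ in \eqref{eq:gcm} must be replaced by a strictly smaller information $I$, defined by a one-dimensional projection problem. This holds even if $\E[\Y|\Z]$ is known up to an error only slightly larger in order than $n^{-1/2}$ (Section~\ref{sec:lower}).

\item \textbf{The bound is sharp, and consistency can replace the product rate.} Outside a countable set of aspect ratios, the bound is the exact maximin power when $\E[\Y|\Z]$ is known up to such an error, however slowly it vanishes. It is also exact with no assumption on the response if most of the sample is unlabeled (Section~\ref{sec:upper}).

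\item \textbf{For the complementary log-log and Cauchy links, the product rate is necessary.} Here $I=0$ at every positive aspect ratio, so local power collapses to the level (Section~\ref{sec:links}).

\item \textbf{For the logistic link, no assumption on the response is necessary.} Here $I>0$ at every aspect ratio. The rate $n^{-1/2}$ is attained in polynomial time with the model for X learned in sample, even when $p>n$ (Section~\ref{sec:links}).

\item \textbf{The probit link has a phase transition.} The information vanishes once the error of the learned index exceeds an explicit threshold (Section~\ref{sec:links}).
\end{enumerate}

The restrictions on the covariates and the norm strengthen the impossibility results, but they limit the constructive ones. For the logistic link, validity holds without knowledge of the norm.

\subsection{Related work}

Existing guarantees for a learned binary model and an unrestricted response require the model to be estimated accurately. The bound of \citet{BWBS} calls for an unlabeled sample much larger than $np$. Approximate co-sufficient sampling \citep{BJ} relies on a consistent estimator. For the related problem of estimating a treatment effect under a logistic propensity score, \citet{SMDW} allow $p$ up to about $n^{2/3}$, and \citet{WS} allow sparsity $o(\sqrt n/\log p)$. The recent power analysis of in-sample fitting by \citet{ZCL} also assumes consistency.

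In the proportional regime, \citet{CM}, \citet{CW} and \citet{CLM} correct the bias caused by inconsistent fits. The last of these papers obtains root-$n$ inference for Gaussian covariates with known covariance. All three place a linear or generalized linear model on the response. We determine when such a model can be dropped, and at what cost.

\citet{BKW} and \citet{JMS} prove product-rate lower bounds for estimation by perturbing both regression functions in an unstructured way. Those constructions do not apply when the model for X is parametric. Indeed, the product rate is not necessary for the logistic link.

Our scalar model is classical. The logistic estimating function is the conditional score of \citet{SC}, and the projection defining $I$ is the one used by \citet{TM}. \citet{Stef} observed that unbiased correction for normal measurement error requires entire functions. \citet{Cham} proved a dichotomy of a similar kind for two-period binary panels, where the information is zero unless the link is logistic. The new ingredients here are the two-way reduction from high-dimensional testing to the scalar model and, as far as we know, the probit threshold.

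The proofs borrow several tools. We use side information to decorrelate a posterior, as in \citet{EM}, and the cavity method \citep{Tal}. We use rotation invariance as in \citet{ZSC}, and moment estimates of the signal strength as in \citet{KV} and \citet{CLM}. The optimal estimation accuracy comes from \citet{BKMMZ}, and the probit argument adapts the uncertainty principle of \citet{Hardy}.

\subsection{Notation, definitions, and preliminaries}

\paragraph{The model for X}
Bold letters denote population variables. The letters $G,G_1,G_2$ denote independent standard normal variables, and $\varphi_v$ is the $N(0,v)$ density. For $\kappa>0$ and an unknown unit vector $u\in\R^p$, we assume
\begin{equation}\label{eq:model}
\Z\sim N(0,I_p),\qquad \X\mid\Z\sim\mathrm{Bernoulli}(g(\T)),\qquad \T=\kappa\Z^\top u.
\end{equation}
The link $g:\R\to(0,1)$ is continuously differentiable, with $g'>0$ and $g'^2/\{g(1-g)\}$ bounded. The logistic, probit, complementary log-log and Cauchy links, respectively
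\[
\frac{1}{1+e^{-t}},\qquad \Phi(t),\qquad 1-e^{-e^t},\qquad \frac12+\frac{\arctan t}{\pi},
\]
all qualify. We write $g_1=g$, $g_0=1-g$ and $a(\kappa)=\E[Gg(\kappa G)]$. Both $a$ and $a'$ are continuous and positive on $(0,\infty)$.

We observe $N\ge n$ independent pairs $(X_i,Z_i)$, of which the first $n$ come with responses $Y_i$. Learning in sample is the case $N=n$. Throughout,
\[
n\to\infty\qquad\text{and}\qquad p/N\to\delta\in(0,\infty).
\]

\paragraph{Null classes and maximin power}
The class $\Rany$ consists of all laws satisfying $H_0$ and \eqref{eq:model}. To define a smaller class, fix $C_0\ge4$ and a sequence $e_n\to0$ with $\sqrt n\,e_n\to\infty$. The class $\Rcons\subset\Rany$ adds the conditions
\[
\|\E[\Y|\Z]\|_{L^2}\le e_n,\qquad \E[\Y^4|\Z]\le C_0.
\]
Here $\Y$ should be read as the residual from an independent pilot regression with error $e_n$. Thus $\Rcons$ expresses consistency without the rate \eqref{eq:product}. A sequence of tests $\phi_n$ is \emph{valid} over a class if the supremum of its Type-I error over that class has limit superior at most $\alpha$.

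Let $\E_{u,\theta}$ refer to the alternative given by \eqref{eq:model} and $\Y=\theta\X+\bm\xi$, where $\bm\xi\sim N(0,1)$ is independent of $(\X,\Z)$. The maximin power against a sequence $\theta_n$ is
\[
\pi(\theta_n;\mathcal R)=\sup_{(\phi_n)\text{ valid over }\mathcal R}\ \liminf_{n\to\infty}\ \inf_u\ \E_{u,\theta_n}[\phi_n].
\]

\paragraph{Accuracy of the learned direction}
A direction estimator $\widehat u$ is a unit vector computed from pairs $(X_i,Z_i)$, possibly with randomization.

\begin{definition}\label{def:att}
Draw $u$ uniformly from the sphere and let $q\in(0,1)$. We call $q$ \emph{attainable} if, for some $\epsilon>0$, an estimator using $\lfloor(1-\epsilon)N\rfloor$ pairs satisfies $\P[(\widehat u^\top u)^2\ge q+\epsilon]\to1$. We call $q$ \emph{unattainable} if, for some $\epsilon>0$, every estimator using all $N$ pairs satisfies $\P[(\widehat u^\top u)^2\le q-\epsilon]\to1$.
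\end{definition}

\section{Power is limited by a scalar measurement error model}\label{sec:lower}

Suppose that a direction with squared cosine $q$ has been learned. At a new observation, it gives a noisy measurement of the index $\T$. This suggests the scalar model
\begin{equation}\label{eq:scalar}
\T=\kappa\big(\sqrt q\,G_1+\sqrt{1-q}\,G_2\big),\qquad \X\mid G_1,G_2\sim\mathrm{Bernoulli}(g(\T)),
\end{equation}
in which only $(G_1,\X)$ is seen. Under the null, the response may depend on any function $f(\T)$. The following quantities measure how well such a function can imitate $\X$:
\begin{equation}\label{eq:info}
J_f(q)=\E\big[(\X-\E[f(\T)\mid G_1,\X])^2\big],\qquad I(q)=\inf_{f\in C_c^\infty(\R)}J_f(q).
\end{equation}
By density, the infimum is unchanged if it is taken over all $f$ with $\E[f(\T)^2]<\infty$. Decreasing $q$ amounts to adding independent noise to $G_1$. Jensen's inequality therefore shows that $J_f$ and $I$ are nondecreasing on $[0,1]$.

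\begin{theorem}\label{thm:lower}
Assume model \eqref{eq:model} and let $q$ be unattainable. If $\phi_n$ is valid over $\Rcons$, then for every $h>0$,
\[
\limsup_{n\to\infty}\int\E_{u,h/\sqrt n}[\phi_n]\,du\ \le\ 1-\Phi\big(z_{1-\alpha}-h\sqrt{I(q)}\big),
\]
where $du$ is the uniform law on the sphere.
\end{theorem}

The proof uses only null laws of the form $\Y=hf(\T)/\sqrt n+\bm\xi$, with $f$ smooth and compactly supported. No rough dependence on $\Z$ is involved.

Unattainable values of $q$ exist for every $\delta>0$ (Proposition~\ref{prop:overlap}). Moreover, for $q<1$,
\[
I(q)\le J_g(q)=s^2-\E[\Var[g(\T)\mid G_1,\X]]<s^2.
\]
So the power \eqref{eq:gcm} does not extend to the proportional regime for any link or any valid test.

\section{The bound is sharp and needs no product rate}\label{sec:upper}

\subsection{A test based on a corrected residual}

For $q\in(0,1)$, set $\W=\kappa G_1/\sqrt q$ in \eqref{eq:scalar}. Then $\W-\T$ is independent of $(\T,\X)$, and
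\begin{equation}\label{eq:v}
\W-\T\sim N(0,v),\qquad v=\kappa^2(1-q)/q.
\end{equation}
In $L^2(\W,\X)$, the orthogonal complement of the functions $\E[f(\T)|\W,\X]$ is
\[
\mathcal N_q=\{\psi:\ \E[\psi(\W,\X)^2]<\infty,\ \E[\psi(\W,\X)\mid\T]=0\}.
\]
Hence the projection $\psi^*$ of $\X$ onto $\mathcal N_q$ satisfies
\begin{equation}\label{eq:dual}
\E[\psi^*(\W,\X)^2]=\E[\X\psi^*(\W,\X)]=I(q).
\end{equation}
We use an element of $\mathcal N_q$ in place of the residual of $\X$ in the GCM statistic. For $\eta=(c,\tau)$, define
\[
\psi_\eta(s,x)=\E[\psi(cs+\tau G,x)].
\]
The constant $c$ removes the attenuation of the learned index, and $\tau$ raises its noise variance to exactly $v$.

The test takes as input $\psi\in\mathcal N_q$, a direction estimator and a compact interval $\mathcal K\subset(0,\infty)$ containing $\kappa$. Its tuning constants are $K\ge2$, $\epsilon>0$ and $B\in(0,\infty]$.

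\begin{enumerate}
\item Cut $\{1,\dots,N\}$ into $K$ consecutive blocks whose sizes differ by at most one. For block $k$, draw a Haar orthogonal matrix $O$ and run the estimator on the pairs $(X_i,OZ_i)$ outside the block. Let $\widehat u_k$ be $O^\top$ times the output. For $i$ in the block, put $S_i=Z_i^\top\widehat u_k$.
\item Choose $\widehat\kappa\in\mathcal K$ so that $a(\widehat\kappa)^2$ is closest to $\{N(N-1)\}^{-1}\sum_{i\ne j}X_iX_jZ_i^\top Z_j$. Let $\widehat\rho_k$ be the average of $X_iS_i/a(\widehat\kappa)$ over block $k$.
\item Put $\widehat c_k=\widehat\kappa/\widehat\rho_k$, $\widehat\tau_k^2=v+\widehat\kappa^2-\widehat c_k^2$ and $\widehat\eta_k=(\widehat c_k,\widehat\tau_k)$. For $i\le n$ in block $k$, put $\widehat\psi_i=\psi_{\widehat\eta_k}(S_i,X_i)$. Do not reject if some $\widehat\tau_k^2<\epsilon$ or some quantity is undefined.
\item Let $R_i=\ell(Y_i)$, where $\ell$ clips to $[-B,B]$. Reject if $U>z_{1-\alpha}\widehat\sigma+\epsilon$, where
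\[
U=\frac1{\sqrt n}\sum_{i=1}^nR_i\widehat\psi_i,\qquad \widehat\sigma^2=\frac1n\sum_{i=1}^nR_i^2\widehat\psi_i^2.
\]
\end{enumerate}

\begin{theorem}\label{thm:upper}
Suppose that $\mathcal K=\{\kappa\}$ or that $\psi$ is bounded. Write $r(\Z)=\E[\ell(\Y)|\Z]$.
\begin{enumerate}
\item[(a)] Consider any sequence of null laws satisfying \eqref{eq:model} with coefficient norms in $\mathcal K$ and with $\E[\ell(\Y)^4|\Z]$ uniformly bounded. If $\|r\|_{L^2}\to0$ or $n=o(N)$, then the rejection probability is at most $\alpha+o(1)$.
\item[(b)] Let $q$ be attainable with $I(q)>0$. Use $\psi=\psi^*$ and the estimator of Definition~\ref{def:att}. Fix $h,\zeta>0$. If $K$ and $B$ are large enough and $\epsilon$ is small enough, then the power is at least
\[
1-\Phi\big(z_{1-\alpha}-h\sqrt{I(q)}\big)-\zeta-o(1)
\]
against every sequence satisfying \eqref{eq:model} and $\Y=\theta_n\X+\mu_n(\Z)+\bm\xi$, where $\sqrt n\theta_n\to h$, the $\mu_n$ are uniformly bounded and $\|\mu_n\|_{L^2}\to0$.
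\end{enumerate}
\end{theorem}

Part (a) gives validity over $\Rcons$ when $B=\infty$. It gives validity over $\Rany$ when $B<\infty$ and $n=o(N)$. The product rate disappears because $\psi$ is unbiased along $u$, while the remaining error of $\widehat u_k$ points in a uniformly random direction. No fixed function $r$ can align with that direction. The bias is therefore of order $E_y/\sqrt p$ instead of $E_xE_y$ (Lemma~\ref{lem:bias}).

\subsection{The exact maximin power}

Let $H(q)$ be the conditional entropy of $\X$ given $G_1$ in \eqref{eq:scalar}, in nats. Let $D$ be the set of $\delta>0$ for which
\begin{equation}\label{eq:rs}
q\mapsto\frac\delta2\{q+\log(1-q)\}-H(q)
\end{equation}
has a unique maximizer $q^*(\delta)$ on $[0,1)$. Part (b) below is derived from a theorem of \citet{BKMMZ}, which also shows that $D$ omits only countably many values.

\begin{proposition}\label{prop:overlap}
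(a) Every $q<a(\kappa)^2/\{a(\kappa)^2+\delta/4\}$ is attainable, by the direction of $\sum_i(X_i-\frac12)Z_i$. Every $q>1-4^{-1/\delta}$ is unattainable.

(b) For $\delta\in D$, every $q<q^*(\delta)$ is attainable and every $q>q^*(\delta)$ is unattainable. The map $q^*:D\to(0,1)$ is strictly decreasing.
\end{proposition}

\begin{corollary}\label{cor:exact}
Assume model \eqref{eq:model}. For all $\delta$ outside a countable set depending on $(g,\kappa)$, and all $h>0$,
\[
\pi(h/\sqrt n;\Rcons)=1-\Phi\Big(z_{1-\alpha}-h\sqrt{I(q^*(\delta))}\Big).
\]
The right side is also an upper bound on $\pi(h/\sqrt n;\Rany)$, with equality if $n=o(N)$.
\end{corollary}

The formula does not involve $e_n$. A pilot regression with error $n^{-1/2}\log n$ is worth no more than one with error $1/\log n$.

\section{The link decides whether any local power remains}\label{sec:links}

It remains to find out when $I(q)$ is positive. This depends on the behavior of the link in the complex plane.

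\begin{theorem}\label{thm:links}
Let $q\in(0,1)$, with $v$ as in \eqref{eq:v}.
\begin{enumerate}
\item[(a)] If $I(q)>0$, then $g/(1-g)$ extends to a meromorphic function on $\mathbb C$ with $O(L^2)$ zeros in the disc $|z|\le L$ as $L\to\infty$. In particular, $I(q)=0$ for the complementary log-log link, the Cauchy link and every link that is not real analytic.
\item[(b)] For the logistic link, put $\bm\Delta=\W+v(\X-\frac12)$. Then $\psi^*=\X-g(\bm\Delta)$ and $I(q)=\E[g(\bm\Delta)\{1-g(\bm\Delta)\}]>0$.
\item[(c)] For the probit link, $I(q)>0$ if $v<v_c$ and $I(q)=0$ if $v>v_c$, where
\[
v_c=1-\omega+\sqrt{1+\omega^2},\qquad \omega=\frac{\kappa^2}{1+\kappa^2}.
\]
\end{enumerate}
\end{theorem}

\begin{definition}
The problem is \emph{root-$n$ testable} if $\pi(\theta_n;\Rany)=1$ whenever $\theta_n\to0$ and $\sqrt n\theta_n\to\infty$. It is \emph{locally powerless} if $\pi(h/\sqrt n;\Rcons)=\alpha$ for every $h>0$.
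\end{definition}

The first property is required over the larger null class and the second over the smaller one. Each therefore holds for both classes.

\begin{corollary}\label{cor:links}
Assume model \eqref{eq:model}, $N\ge n$ and $p/N\to\delta\in(0,\infty)$.
\begin{enumerate}
\item[(a)] For the links listed in Theorem~\ref{thm:links}(a), the problem is locally powerless for every $\delta$.
\item[(b)] For the logistic link, it is root-$n$ testable for every $\delta$. The tests run in polynomial time and can be made valid for all coefficient norms in any given compact subinterval of $(0,\infty)$.
\item[(c)] For the probit link, it is root-$n$ testable for $\delta<\delta_c$ and locally powerless for $\delta>\delta_c$. Here $\delta_c=\sup\{\delta\in D:q^*(\delta)>\kappa^2/(\kappa^2+v_c)\}$, and
\[
\frac{2v_c}{\pi(1+\kappa^2)}\le\delta_c\le\frac{\log4}{\log(1+\kappa^2/v_c)}.
\]
\end{enumerate}
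\end{corollary}

The condition $\sqrt n\,e_n\to\infty$ in part (a) cannot be weakened. If $e_n=O(n^{-1/2})$, then $n^{-1/2}\sum_iX_iY_i$ has bounded mean and variance under the null. Its mean under the alternative is $h\E[\X]$, so Chebyshev's inequality gives a test whose power tends to one as $h\to\infty$. For the links in part (a), root-$n$ power is thus available exactly when the response regression is known to order $n^{-1/2}$. Since $u$ cannot be estimated consistently, this is the boundary drawn by \eqref{eq:product}.

\section{Conclusion}

\paragraph{The need for double robustness depends on the link}
In our setting, an assumption on the response is necessary for root-$n$ power under the complementary log-log and Cauchy links. It is unnecessary under the logistic link. The favorable case is exceptional: any smooth modification of the logistic link on a bounded interval destroys analyticity, and with it all local power.

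\paragraph{Optimal tests use a different residual}
For the logistic link, no residual of the form $\X-m(\W)$ belongs to $\mathcal N_q$, since Lemma~\ref{lem:entire} would then make $g$ entire. The optimal residual evaluates the link at a point that depends on $\X$ itself.

\paragraph{Future work: constants, slower rates and other designs}
When the response is unrestricted and $n$ is comparable to $N$, we have located the boundary of testability, but not the exact power on its favorable side. In the locally powerless cases we have not identified the slower detection rate. We also leave open the probit case $\delta=\delta_c$, and whether the constructive results extend to an unknown or non-Gaussian law of $\Z$.

\appendix

\section{Proofs for Section~\ref{sec:lower}}

\subsection{Proof of the main result}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Fix $f\in C_c^\infty(\R)$ and an integer $k\ge2$. Draw $u$ uniformly and put $T_i=\kappa Z_i^\top u$. Let $P_0$ and $P_1$ be the mixtures over $u$ in which, respectively,
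\[
Y_i=hf(T_i)/\sqrt n+\xi_i\qquad\text{and}\qquad Y_i=hX_i/\sqrt n+\xi_i.
\]
For large $n$, every component of $P_0$ lies in $\Rcons$. Hence $\E_{P_0}[\phi_n]\le\alpha+o(1)$.

\paragraph{Step 1: adding side information.}
Since $q$ is unattainable, there are $\epsilon>0$ and positive $\epsilon_n\to0$ such that $\P[(\widehat u^\top u)^2>q-\epsilon]\le\epsilon_n$ for all estimators. Put $L_n=\lfloor\frac12\log(1/\epsilon_n)\rfloor$. Given $u$, let $V_1,V_2,\ldots$ be $N(u,I_p)$, independent of each other and of the data. By Lemma~\ref{lem:side}, there is a deterministic $j<L_n$ with the following property. If
\[
\G_-=\sigma\big((X_i,Z_i)_{k<i\le N},V_1,\dots,V_j\big),
\]
and the conditional law $\nu$ of $u$ given $\G_-$ has mean $m$ and covariance $\Sigma$, then
\begin{equation}\label{eq:smallcov}
\E\|\Sigma\|_F^2\le2/L_n\to0.
\end{equation}

If $V_1,\dots,V_j$ were replaced by pure noise, $m/\|m\|$ would be a randomized direction estimator. The likelihood ratio of the true law to this modified law has second moment $e^j$. By Cauchy--Schwarz,
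\[
\P\big[(m^\top u)^2>(q-\epsilon)\|m\|^2\big]\le(e^{L_n}\epsilon_n)^{1/2}\to0.
\]
Also $\E(m^\top u-\|m\|^2)^2=\E[m^\top\Sigma m]\to0$. Together these give
\begin{equation}\label{eq:mq}
\P[\|m\|^2\le q]\to1.
\end{equation}

\paragraph{Step 2: restoring the first $k$ pairs.}
Let $\G$ be generated by $\G_-$ and $(X_i,Z_i)_{i\le k}$. For $x\in\{0,1\}^k$ and $A\subseteq\{1,\dots,k\}$, let $F_i(t)=g_{x_i}(\kappa t)f(\kappa t)$ if $i\in A$, and $F_i(t)=g_{x_i}(\kappa t)$ otherwise. Define
\[
M_{x,A}=\int\prod_{i\le k}F_i(Z_i^\top w)\,\nu(dw),\qquad
\widetilde M_{x,A}=\prod_{i\le k}\E_G\Big[F_i\big(Z_i^\top m+\sqrt{1-\|m\|^2}\,G\big)\Big].
\]
The vectors $Z_1,\dots,Z_k$ are independent of $(u,\G_-)$. Lemma~\ref{lem:cavity} and \eqref{eq:smallcov} therefore give
\begin{equation}\label{eq:MM}
\E|M_{x,A}-\widetilde M_{x,A}|\to0.
\end{equation}

Given $\G_-$ and $Z_1,\dots,Z_k$, the event $(X_1,\dots,X_k)=x$ has probability $M_{x,\varnothing}$. On this event, Bayes' rule gives $\E[\prod_{i\in A}f(T_i)|\G]=M_{x,A}/M_{x,\varnothing}$. The approximating ratio factorizes:
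\[
\widetilde M_{x,A}/\widetilde M_{x,\varnothing}=\prod_{i\in A}\widetilde f_i(x_i).
\]
Here $\widetilde f_i(x_i)$ is the conditional mean of $f(\T)$ in model \eqref{eq:scalar} with parameter $\|m\|^2$, given $\|m\|G_1=Z_i^\top m$ and $\X=x_i$. Since $f$ is bounded, \eqref{eq:MM} yields
\begin{equation}\label{eq:factor}
\E\Big|\E\Big[\prod_{i\in A}f(T_i)\Bigm|\G\Big]-\prod_{i\in A}\widetilde f_i(X_i)\Big|
=\sum_x\E\Big|M_{x,A}-M_{x,\varnothing}\prod_{i\in A}\widetilde f_i(x_i)\Big|\to0.
\end{equation}
Taking $A=\{1\},\{2\},\{1,2\}$ shows that
\begin{equation}\label{eq:cov}
\E\big[\Cov[f(T_1),f(T_2)\mid\G]^2\big]\to0.
\end{equation}

Put $\bar f_i=\E[f(T_i)|\G]$ and $d_n^2=n^{-1}\sum_{i\le n}(X_i-\bar f_i)^2$. The summands are bounded and exchangeable. Using \eqref{eq:factor} and \eqref{eq:MM},
\begin{align}
\E[d_n^{2k}]&=\E\prod_{i\le k}(X_i-\bar f_i)^2+o(1)
=\sum_x\E\Big[\widetilde M_{x,\varnothing}\prod_{i\le k}(x_i-\widetilde f_i(x_i))^2\Big]+o(1)\notag\\
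&=\E\big[J_f(\|m\|^2)^k\big]+o(1)\le J_f(q)^k+o(1).\label{eq:moment}
\end{align}
The last step uses \eqref{eq:mq} and the monotonicity of $J_f$.

\paragraph{Step 3: reduction to a Gaussian shift.}
Let $Q$ agree with $P_0$ and $P_1$ on $\G$, and under $Q$ let $Y\mid\G\sim N(h\bar f/\sqrt n,I_n)$. Conditionally on $\G$, the $\chi^2$ divergence of $P_0$ from $Q$ is $\E[e^{h^2\Lambda}|\G]-1$, where
\[
\Lambda=\frac1n\sum_{i\le n}\{f(T_i)-\bar f_i\}\{f(T_i')-\bar f_i\}
\]
and $T'$ is a conditionally independent copy of $T$. The variable $\Lambda$ is bounded and has conditional mean zero. So the divergence is at most a constant times
\[
\E[\Lambda^2|\G]=\frac1{n^2}\sum_{i,i'\le n}\Cov[f(T_i),f(T_{i'})\mid\G]^2.
\]
The expectation of this quantity vanishes by \eqref{eq:cov} and exchangeability. Thus $P_0$ and $Q$ merge in total variation, and $\alpha_n=\E_Q[\phi_n|\G]$ satisfies $\E[\alpha_n]\le\alpha+o(1)$.

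Given $\G$, the laws $Q$ and $P_1$ are Gaussian with identity covariance and means $hd_n$ apart. The Neyman--Pearson lemma gives $\E_{P_1}[\phi_n|\G]\le\Phi(\Phi^{-1}(\alpha_n)+hd_n)$. Fix $d>\sqrt{J_f(q)}$. The function $t\mapsto\Phi(\Phi^{-1}(t)+hd)$ is increasing and concave. By Jensen's inequality, Markov's inequality and \eqref{eq:moment},
\[
\limsup_n\E_{P_1}[\phi_n]\le1-\Phi(z_{1-\alpha}-hd)+\{J_f(q)/d^2\}^k.
\]
Let $k\to\infty$, then let $d\downarrow\sqrt{J_f(q)}$, and finally take the infimum over $f$.
\end{proof}

\subsection{Auxiliary lemmas}

\begin{lemma}\label{lem:side}
Let $u$ be a random unit vector and $\mathcal F$ a $\sigma$-algebra. Let $V_1-u,V_2-u,\ldots$ be i.i.d.\ $N(0,I_p)$, independent of $(u,\mathcal F)$. Put $\Sigma_j=\Cov[u\mid\mathcal F,V_1,\dots,V_j]$. For each integer $L\ge1$, some $0\le j<L$ satisfies $\E\|\Sigma_j\|_F^2\le2/L$.
\end{lemma}

\begin{proof}
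Condition on $\mathcal F,V_1,\dots,V_j$. The best affine predictor of $u$ from $V_{j+1}$ has mean squared error $\tr\Sigma_j-\tr\{\Sigma_j^2(I_p+\Sigma_j)^{-1}\}$. Since $\|\Sigma_j\|_{\rm op}\le1$, it follows that $\E\tr\Sigma_{j+1}\le\E\tr\Sigma_j-\frac12\E\|\Sigma_j\|_F^2$. Sum over $j<L$ and use $\tr\Sigma_0\le1$.
\end{proof}

\begin{lemma}\label{lem:cavity}
Fix bounded continuous functions $F_1,\dots,F_k$ and $\zeta>0$. There is $C<\infty$ such that the following holds in every dimension. If $\nu$ is a law on the unit sphere with mean $m$ and covariance $\Sigma$, and $Z_1,\dots,Z_k$ are independent standard Gaussian vectors, then
\[
\E\Big(\int\prod_iF_i(Z_i^\top w)\,\nu(dw)-\prod_i\E_G\Big[F_i\big(Z_i^\top m+\sqrt{1-\|m\|^2}\,G\big)\Big]\Big)^2\le\zeta+C\|\Sigma\|_{\rm op}.
\]
\end{lemma}

\begin{proof}
Let $\Gamma(t)=\prod_i\E[F_i(G_1)F_i(tG_1+\sqrt{1-t^2}\,G_2)]$, and let $w,w'$ be independent draws from $\nu$. Expanding the square shows that the left side equals
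\[
\E\Gamma(w^\top w')-2\E\Gamma(w^\top m)+\Gamma(\|m\|^2).
\]
Both random arguments have mean $\|m\|^2$. Their variances are $\|\Sigma\|_F^2+2m^\top\Sigma m$ and $m^\top\Sigma m$, each at most $3\|\Sigma\|_{\rm op}$. Since $\Gamma$ is continuous on $[-1,1]$, there is $C'$ with $|\Gamma(t)-\Gamma(t')|\le\zeta/3+C'(t-t')^2$ for all $t,t'$. The claim follows.
\end{proof}

\section{Proofs for Section~\ref{sec:upper}}

\subsection{Proofs of main results}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
In Steps 1--3 we work along a sequence of null laws as in part (a), and $\kappa\in\mathcal K$ denotes the true norm. The function $r$ is uniformly bounded. Put $\varepsilon_i=R_i-r(Z_i)$. Let $\mathcal F$ be generated by all pairs $(X_i,Z_i)$ and all randomization. Under $H_0$ and given $\mathcal F$, the $\varepsilon_i$ are independent and centered, with bounded fourth moments.

\paragraph{Step 1: the ideal weights.}
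Put $\rho_k=\widehat u_k^\top u$, $c_k=\kappa/\rho_k$, $\tau_k^2=v+\kappa^2-c_k^2$ and $\eta_k=(c_k,\tau_k)$. If $\tau_k^2\ge\epsilon/2$, define for $i$ in block $k$
\[
\psi_i=\psi_{\eta_k}(S_i,X_i),\qquad \bar\psi_i=\E_G[\psi(c_kS_i+\tau_kG,X_i)^2]^{1/2}.
\]
Otherwise set these quantities, and the gradients used below, to zero.

Condition on $\widehat u_k$ with $\tau_k^2\ge\epsilon/2$. Then $c_kS_i+\tau_kG-T_i$ is $N(0,v)$ and independent of $(T_i,X_i)$. So $\psi_i$ and $\bar\psi_i^2$ are conditional expectations of copies of $\psi(\W,\X)$ and $\psi(\W,\X)^2$. It follows that
\begin{equation}\label{eq:ideal}
\E[\psi_i\mid T_i,\widehat u_k]=0,\qquad \E[X_i\psi_i\mid\widehat u_k]=\E[\X\psi],\qquad \E[\bar\psi_i^2\mid\widehat u_k]=\E[\psi^2].
\end{equation}
Moreover, $\psi_i^2\le\bar\psi_i^2$, and the $\bar\psi_i^2$ are uniformly integrable, uniformly in $n$ and $\widehat u_k$. This is where we use that $\mathcal K=\{\kappa\}$ or $\psi$ is bounded.

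The rotated pairs follow model \eqref{eq:model} with the uniformly distributed direction $Ou$, and given $Ou$ they are independent of $O$. Hence the law of $\widehat u_k$ is invariant under orthogonal maps fixing $u$. Also, $\rho_k$ has the same law as it would have under a uniform prior on $u$. By Lemma~\ref{lem:bias}, applied conditionally on $\rho_k$,
\begin{equation}\label{eq:bias}
\sqrt n\,\E[r(Z_i)\psi_i\mid\widehat u_k]=O_P\big(\sqrt{n/p}\,\|r\|_{L^2}\big)=o_P(1).
\end{equation}

\paragraph{Step 2: estimating $\eta_k$ has no effect.}
We have $\E[\X\Z]=a(\kappa)u$. The U-statistic defining $\widehat\kappa$ thus has mean $a(\kappa)^2$, and its variance is $O(1/N+p/N^2)$. Since $a$ and $a'$ are bounded below on $\mathcal K$, we get $\widehat\kappa-\kappa=O_P(N^{-1/2})$. Likewise, $\E[X_iS_i|\widehat u_k]=a(\kappa)\rho_k$ gives $\widehat\rho_k-\rho_k=O_P(N^{-1/2})$.

The test can reject only on the event $\mathcal E=\{\min_k\widehat\tau_k^2\ge\epsilon\}$, on which the $|\widehat\rho_k|$ are bounded below. On $\mathcal E$, outside an event of vanishing probability, we therefore have $\tau_k^2\ge\epsilon/2$ and $\widehat\eta_k-\eta_k=O_P(N^{-1/2})$.

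Each $S_i$ is standard normal, so $\max_{i\le n}|S_i|=O_P(\sqrt{\log n})$. Lemma~\ref{lem:deriv} then allows us to expand every $\widehat\psi_i$ around $\eta_k$. The second-order terms contribute $O_P(\sqrt n\log n/N)$ to $U$. The first-order term of block $k$ is
\[
(\widehat\eta_k-\eta_k)^\top\frac1{\sqrt n}\sum_i\{\varepsilon_i+r(Z_i)\}\nabla_\eta\psi_{\eta_k}(S_i,X_i).
\]
Conditioning on $\mathcal F$ shows that the part involving $\varepsilon_i$ is $O_P(\sqrt{\log n/N})$. By H\"older's inequality and the boundedness of $r$,
\[
\E[|r(Z_i)|(1+|S_i|)\bar\psi_i]\le C\|r\|_{L^4}\le C'\|r\|_{L^2}^{1/2}.
\]
So the part involving $r$ is $O_P(\sqrt{n/N}\,\|r\|_{L^2}^{1/2})$, which vanishes under either hypothesis. Lemma~\ref{lem:deriv} also gives $n^{-1}\sum_iR_i^2(\widehat\psi_i-\psi_i)^2=O_P(\log n/N)$. Hence, on $\mathcal E$,
\begin{equation}\label{eq:expansion}
U=\frac1{\sqrt n}\sum_{i\le n}R_i\psi_i+o_P(1),\qquad \widehat\sigma^2=\frac1n\sum_{i\le n}R_i^2\psi_i^2+o_P(1).
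\end{equation}

\paragraph{Step 3: validity.}
First suppose that $n=o(N)$. Eventually all labeled observations lie in block 1. Given $\widehat u_1$, the $R_i\psi_i$ are i.i.d., with mean $o_P(n^{-1/2})$ by $H_0$ and \eqref{eq:bias}. Their squares are uniformly integrable, by Step 1 and the conditional fourth-moment bound. The central limit theorem and the law of large numbers apply conditionally, with $\sigma_n^2=\Var[R_1\psi_1|\widehat u_1]$.

Next suppose that $\|r\|_{L^2}\to0$. Uniform integrability and the boundedness of $r$ give $\max_i\E[r(Z_i)^2\psi_i^2]\to0$. Apply \eqref{eq:bias} and Chebyshev's inequality within each block, conditionally on $\widehat u_k$. This shows that $n^{-1/2}\sum_ir(Z_i)\psi_i=o_P(1)$. We may thus replace $R_i$ by $\varepsilon_i$ in both parts of \eqref{eq:expansion}. Uniform integrability also gives $\max_i\psi_i^2/n=o_P(1)$, and hence $n^{-2}\sum_i\psi_i^4=o_P(1)$. Lyapunov's theorem and Chebyshev's inequality now apply given $\mathcal F$, with $\sigma_n^2=n^{-1}\sum_i\psi_i^2\E[\varepsilon_i^2|Z_i]$.

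In both cases $\sigma_n=O_P(1)$, and $\widehat\sigma-\sigma_n=o_P(1)$ on $\mathcal E$. The conditional law of the leading term of $U$ is within $o_P(1)$ of $N(0,\sigma_n^2)$ in bounded Lipschitz distance. The rejection probability is therefore at most
\[
\P[\sigma_nG>z_{1-\alpha}\sigma_n+\epsilon/2]+o(1)\le\alpha+o(1).
\]

\paragraph{Step 4: power.}
For large $K$, attainability gives $\epsilon_0>0$ such that all $\rho_k^2\ge q+\epsilon_0$ with probability tending to one. Since $\tau_k^2=\kappa^2(1/q-1/\rho_k^2)$, we have $\P[\mathcal E]\to1$ for small $\epsilon$. By \eqref{eq:dual}, \eqref{eq:ideal} and the law of large numbers in each block,
\[
\frac1n\sum_iX_i\psi_i=I(q)+o_P(1),\qquad \frac1n\sum_i\psi_i^2\le I(q)+o_P(1).
\]
By Cauchy--Schwarz, the second average is also bounded away from zero in probability.

Consider first the null law $\Y=\mu_n(\Z)+\bm\xi$. The map $\ell$ is odd and 1-Lipschitz, so $|r|\le|\mu_n|$ and the second case of Step 3 applies. Given $\mathcal F$, the variable $\varepsilon_i-\ell(\xi_i)$ is centered with variance at most $\mu_n(Z_i)^2$. Consequently
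\[
U=\frac1{\sqrt n}\sum_i\ell(Y_i-\mu_n(Z_i))\psi_i+o_P(1),\qquad \widehat\sigma^2=\sigma_n^2+o_P(1),
\]
where now $\sigma_n^2=\E[\ell(G)^2]\,n^{-1}\sum_i\psi_i^2\le I(q)+o_P(1)$.

Given $\mathcal F$, the alternative is a Gaussian shift of this null law, of bounded length. It is therefore contiguous, and the two expansions persist. Put $\beta=\E[G\ell(G)]$, so that $\E[\ell(G+\theta)]=\beta\theta+o(\theta)$. Under the alternative, the leading term of $U$ is conditionally asymptotically normal, with mean $h\beta I(q)+o_P(1)$ and variance $\sigma_n^2+o_P(1)$. If $\epsilon<h\beta I(q)$, the power is at least
\[
1-\Phi\Big(z_{1-\alpha}-\frac{h\beta I(q)-\epsilon}{\sqrt{I(q)}}\Big)-o(1).
\]
Since $\beta\to1$ as $B\to\infty$, part (b) follows.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:overlap}]
(a) Average $(X_i-\frac12)Z_i$ over $N'$ pairs. The component along $u$ tends to $a(\kappa)$. The orthogonal component is exactly $N(0,I_{p-1}/(4N'))$. Taking $N'=\lfloor(1-\epsilon)N\rfloor$ with $\epsilon$ small proves the first claim.

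For a fixed unit vector $w$, the variable $(w^\top u)^2$ is $\mathrm{Beta}(\frac12,\frac{p-1}2)$. This law is stochastically smaller than $\mathrm{Beta}(1,\frac{p-1}2)$. The covariates and the randomization are independent of $u$, so a union bound over the $2^N$ values of $X$ gives
\[
\P[(\widehat u^\top u)^2>t]\le2^N(1-t)^{(p-1)/2}.
\]
The right side vanishes for $t>1-4^{-1/\delta}$.

(b) Start with the Gaussian prior of Lemma~\ref{lem:bkmmz}, and put $u=\gamma/\|\gamma\|$. Two independent posterior draws satisfy $|u^\top u'|\to q^*$ in probability, where $q^*=q^*(\delta)$. For any estimator and any integer $l\ge1$, Cauchy--Schwarz gives
\[
\E(\widehat u^\top u)^{2l}\le\E\big\|\E[u^{\otimes2l}\mid X,Z]\big\|\le\{\E(u^\top u')^{2l}\}^{1/2}\to(q^*)^l.
\]
Hence $(\widehat u^\top u)^2\le q^*+o_P(1)$.

Now let $\widehat u$ be a leading eigenvector of $\E[uu^\top|X,Z]$. Apply Lemma~\ref{lem:eigen} to the posterior laws, along subsequences on which its hypothesis holds almost surely. This gives $\E(\widehat u^\top u)^2\to q^*$. Together with the preceding bound, we obtain $(\widehat u^\top u)^2\to q^*$ in probability.

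Both conclusions say that certain events, determined by $(u,X,Z)$ and the randomization, have vanishing probability. We transfer them to the fixed norm $\kappa$. Under the Gaussian prior, $\|\gamma\|$ is independent of $u$ and lies within $N^{-1/2}$ of $\kappa$ with probability bounded away from zero. So each such sequence of events has vanishing probability at some deterministic norms $\kappa+O(N^{-1/2})$. Our conditions on $g$ make the family indexed by the norm differentiable in quadratic mean. Contiguity \citep[Lemma 7.6 and Theorem 7.2]{VDV} then transfers the conclusions to $\kappa$.

This proves that every $q>q^*(\delta)$ is unattainable. For $q<q^*(\delta)$, use continuity to choose $\delta'\in D$ with $\delta'>\delta$ and $q^*(\delta')>q$. Applying the estimator above to $\lfloor N\delta/\delta'\rfloor$ pairs shows that $q$ is attainable.

Part (a) now gives $0<q^*<1$. Since pairs can be discarded, $q^*$ is nonincreasing. Finally, $H$ is differentiable on $(0,1)$, by differentiation under the integral sign. The first-order condition $\delta q^*/\{2(1-q^*)\}=-H'(q^*)$ determines $\delta$ from $q^*$, so $q^*$ is injective.
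\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:exact}]
The monotone function $I$ has countably many discontinuities, and $q^*$ is injective. So for all but countably many $\delta$, we have $\delta\in D$ and $I$ is continuous at $q^*(\delta)$. Letting $q\downarrow q^*(\delta)$ in Theorem~\ref{thm:lower} gives the upper bound for both classes.

If $I(q^*(\delta))=0$, the constant test $\alpha$ attains it. Otherwise, let $\zeta\downarrow0$ and $q\uparrow q^*(\delta)$ in Theorem~\ref{thm:upper}. Use $B=\infty$ for $\Rcons$ and a large finite $B$ for $\Rany$. The conclusions of that theorem hold along all sequences of laws, and hence uniformly.
\end{proof}

\subsection{Auxiliary lemmas}

\begin{lemma}\label{lem:bias}
Let $\widehat u=\rho u+\sqrt{1-\rho^2}\,e$, where $\rho$ is fixed and $e$ is uniform on the unit sphere of $u^\perp$, independently of $(\X,\Z)$. Let $\Psi=\Psi(\Z^\top\widehat u,\X)$ be square integrable with $\E[\Psi\mid\T,e]=0$. Then for every $r\in L^2$,
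\[
\E\big[\E[r(\Z)\Psi\mid e]^2\big]\le\frac{\|r\|_{L^2}^2\,\E[\Psi^2]}{p-1}.
\]
\end{lemma}

\begin{proof}
Write $F_e(\Z)=\E[\Psi|\Z,e]=F(\T,\Z^\top e)$, and expand $F$ in Hermite polynomials of its second argument. The constant term vanishes by assumption. Thus
\[
\langle F_e,F_{e'}\rangle_{L^2}=\sum_{l\ge1}\lambda_l(e^\top e')^l,\qquad \lambda_l\ge0,\qquad \sum_l\lambda_l\le\E[\Psi^2].
\]
This is the kernel of $AA^*$, where $(Ar)(e)=\langle r,F_e\rangle_{L^2}$. As an operator on $L^2$ of the sphere, the kernel $e^\top e'$ has norm $1/(p-1)$. For $l\ge2$, the Schur test bounds the norm of the kernel $(e^\top e')^l$ by $\E|e^\top e'|^l\le1/(p-1)$. Hence $\|A\|^2\le\E[\Psi^2]/(p-1)$.
\end{proof}

\begin{lemma}\label{lem:deriv}
Let $\eta=(c,\tau)$ with $\tau$ in a compact subset of $(0,\infty)$, and suppose that $\bar\psi^2=\E[\psi(cs+\tau G,x)^2]<\infty$. There are constants $c_0,C>0$, depending only on that compact set, such that
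\[
\|\nabla^j_{\eta'}\psi_{\eta'}(s,x)\|\le C(1+|s|)^j\,\bar\psi\qquad(j=0,1,2)
\]
whenever $\|\eta'-\eta\|(1+|s|)\le c_0$.
\end{lemma}

\begin{proof}
Write $\psi_{\eta'}(s,x)=\int\psi(w,x)\varphi_{\tau'^2}(w-c's)\,dw$ and put $y=(w-cs)/\tau$. For small $c_0$, the $j$th derivatives of the kernel in $\eta'$ are bounded by $C(1+|s|)^je^{-y^2/3}$. By Cauchy--Schwarz,
\[
\int|\psi|e^{-y^2/3}dy\le\Big(\int\psi^2e^{-y^2/2}dy\Big)^{1/2}\Big(\int e^{-y^2/6}dy\Big)^{1/2}\le C'\bar\psi.
\]
This justifies differentiation under the integral sign and proves the bound.
\end{proof}

The next lemma is the overlap theorem of \citet{BKMMZ}, specialized to a Gaussian prior and a binary output. For this prior, the inner optimization in their replica-symmetric formula is explicit and leaves \eqref{eq:rs}, up to a positive factor.

\begin{lemma}[\citealp{BKMMZ}]\label{lem:bkmmz}
The set $(0,\infty)\setminus D$ is countable, and $q^*$ is continuous on $D$. Let $\gamma\sim N(0,\kappa^2I_p/p)$. Draw $N$ pairs independently given $\gamma$, with $Z_i\sim N(0,I_p)$ and $X_i\mid Z_i,\gamma\sim\mathrm{Bernoulli}(g(Z_i^\top\gamma))$. If $p/N\to\delta\in D$ and $\gamma'$ is a draw from the posterior, then $|\gamma^\top\gamma'|/\kappa^2\to q^*(\delta)$ in probability.
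\end{lemma}

\begin{lemma}\label{lem:eigen}
Let $\nu_n$ be laws on unit spheres such that $|w^\top w'|\to q$ in $\nu_n\otimes\nu_n$-probability. Then the largest eigenvalue of $\int ww^\top\nu_n(dw)$ tends to $q$.
\end{lemma}

\begin{proof}
Let $\lambda_1\ge\lambda_2\ge\cdots$ be the eigenvalues. Let $y$ list the coordinates of $w$ in the corresponding eigenbasis, padded with zeros. The unit ball of $\ell^2$ is compact in the product topology. So every subsequence has a further subsequence along which the law of $y$ converges weakly, say to $\nu_\infty$.

Uniformly in $n$, we have $\E(\sum_{j>J}y_jy_j')^2=\sum_{j>J}\lambda_j^2\le1/J$. Hence $w^\top w'$ converges in law to $\langle y,y'\rangle$ under $\nu_\infty\otimes\nu_\infty$, and so $|\langle y,y'\rangle|=q$ almost surely. By continuity, this identity holds for all $y,y'$ in the norm support of $\nu_\infty$, including $y=y'$. Equality in Cauchy--Schwarz shows that the support lies in $\{\pm y_0\}$, with $\|y_0\|^2=q$.

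The second-moment matrix of $\nu_\infty$ is therefore $y_0y_0^\top$. It is also diagonal, with nonincreasing entries $\lim\lambda_j$. Thus $\lim\lambda_1=q$.
\end{proof}

\section{Proofs for Section~\ref{sec:links}}

\subsection{Proofs of main results}

\begin{proof}[Proof of Theorem~\ref{thm:links}]
For $\psi\in\mathcal N_q$, let $b_0,b_1$ be the entire functions of Lemma~\ref{lem:entire}. The condition $\E[\psi|\T]=0$ and continuity give
\begin{equation}\label{eq:identity}
b_1(t)g(t)+b_0(t)\{1-g(t)\}=0\qquad\text{for all }t\in\R.
\end{equation}

\paragraph{Part (a).}
If $I(q)>0$, then $\mathcal N_q$ has a nonzero element. By Lemma~\ref{lem:entire} and \eqref{eq:identity}, neither $b_0$ nor $b_1$ vanishes identically. So $-b_0/b_1$ is a meromorphic extension of $g/(1-g)$. Its zeros are zeros of $b_0$. By Jensen's formula and the growth bound on $b_0$, there are $O(L^2)$ of these in $|z|\le L$.

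For the complementary log-log link, the extension must be $e^{e^z}-1$. This function vanishes at $\log(2\pi j)+i\pi/2$ for every $j\ge1$. It has exponentially many zeros in $|z|\le L$, a contradiction.

If $g/(1-g)$ is meromorphic, then so is $g$. Being bounded on $\R$, the link is then real analytic. For the Cauchy link, the derivative of the extension would be $1/\{\pi(1+z^2)\}$. This is impossible, since the derivative of a meromorphic function has no simple poles.

\paragraph{Part (b).}
Given $\T=t$, the density of $(\W,\X)$ is proportional to $\varphi_v(w)\exp\{t(w+vx)/v\}$. Thus $\bm\Delta$ is a complete sufficient statistic for $t$. Given $\bm\Delta=d$, the odds of $\X=1$ are
\[
\varphi_v(d-v/2)/\varphi_v(d+v/2)=e^d.
\]
So $\E[\X|\bm\Delta,\T]=g(\bm\Delta)$, and $\X-g(\bm\Delta)\in\mathcal N_q$. For any $\psi\in\mathcal N_q$, sufficiency and completeness give $\E[\psi|\bm\Delta]=0$. Hence $g(\bm\Delta)$ is orthogonal to $\mathcal N_q$. This identifies $\psi^*$, and \eqref{eq:dual} gives $I(q)$.

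\paragraph{Part (c), below the threshold.}
Write $\X=\mathbf 1\{\bm S>0\}$, where $\bm S=\T+G$ and $G$ is independent of $(\T,\W)$. Then $\W\mid\bm S\sim N(\omega\bm S,v+\omega)$. Elementary algebra gives
\begin{equation}\label{eq:equiv}
v<v_c\iff\frac1v+\frac1{v+2\omega}>1\iff\frac{2(v-1)}{v^2}<\frac1{v+\omega},
\end{equation}
and likewise with all three inequalities reversed.

Since $v_c>1$ and $I$ is monotone, it suffices to treat $1\le v<v_c$. Put $\lambda=(v-1)/v^2$ and
\[
\psi(w,x)=e^{\lambda w^2/2}\,(x-\mathbf 1\{w>0\}).
\]
As a function of $w$, the product $e^{\lambda w^2/2}\varphi_v(w-t)$ is proportional to the $N(vt,v^2)$ density. This law gives mass $\Phi(t)$ to $(0,\infty)$, so $\E[\psi|\T]=0$.

The function $\psi$ vanishes unless $\W\bm S\le0$. The Gaussian pair $(\W,\bm S)$ is positively correlated. On $\{ws\le0\}$, its density is therefore at most $C\exp\{-w^2/(2(v+\omega))-cs^2\}$ for some $C,c>0$. By \eqref{eq:equiv}, $\E[\psi^2]<\infty$. Finally $\E[\X\psi]>0$, so the projection of $\X$ onto $\mathcal N_q$ is nonzero.

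\paragraph{Part (c), above the threshold.}
Let $v>v_c$ and $\psi\in\mathcal N_q$, and put $b=b_1-b_0$. By \eqref{eq:identity}, $b_0=-b\Phi$ on $\mathbb C$. We show that $b\equiv0$. By \eqref{eq:equiv}, we can choose $\sigma^2\in(v,v+\omega)$ and $\beta$ with
\[
\frac1{2\sigma^2-v}<\beta<1-\frac1v.
\]

On the imaginary axis, $\Phi(iy)=\frac12+i(2\pi)^{-1/2}\int_0^ye^{s^2/2}ds$. Hence $|\Phi(iy)|\ge ce^{y^2/2}/(1+|y|)$, and Lemma~\ref{lem:entire} gives
\[
|b(iy)|\le C(1+|y|)\exp\{-(1-1/v)y^2/2\}.
\]
For the real axis, let $p_x(w)$ be the joint density of $(\W,\X)$. Integrating the density of $(\W,\bm S)$ over $\bm S\in(0,1)$ or $\bm S\in(-1,0)$ gives
\[
p_x(w)\ge c\exp\Big\{-\frac{(|w|+1)^2}{2(v+\omega)}\Big\}\ge c'\varphi_{\sigma^2}(w).
\]
By Cauchy--Schwarz, for real $t$,
\[
|b(t)|^2\le C\int\frac{\varphi_v(w-t)^2}{\varphi_{\sigma^2}(w)}\,dw=C'\exp\Big\{\frac{t^2}{2\sigma^2-v}\Big\}.
\]

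Therefore $F(z)=b(z)e^{-\beta z^2/2}$ is $O(e^{C|z|^2})$ on $\mathbb C$ and $O(e^{-c|z|^2})$ on both axes. The even function $F(z)F(-z)$ equals $E(z^2)$ for an entire function $E$ of exponential type. This function decays exponentially on $\R$. By the Paley--Wiener theorem, its Fourier transform has compact support. By the exponential decay, that transform is also real analytic. So $E\equiv0$, which forces $b\equiv0$ and then $b_0\equiv b_1\equiv0$. Thus $\mathcal N_q=\{0\}$ and $I(q)=0$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:links}]
If some unattainable $q$ has $I(q)=0$, then the problem is locally powerless by Theorem~\ref{thm:lower}.

Suppose instead that some attainable $q$ has $I(q)>0$. Let $\theta_n\to0$ with $\sqrt n\theta_n\to\infty$, and fix $h>0$. Keep only the first $n'=\lceil h^2/\theta_n^2\rceil$ responses. Then $n'\to\infty$, $n'=o(n)$ and $\sqrt{n'}\theta_n\to h$. Apply Theorem~\ref{thm:upper} with $n'$ in place of $n$ and with $B<\infty$. It gives $\pi(\theta_n;\Rany)\ge1-\Phi(z_{1-\alpha}-h\sqrt{I(q)})$. Since $h$ is arbitrary, the problem is root-$n$ testable.

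Parts (a) and (b) now follow from Theorem~\ref{thm:links} and Proposition~\ref{prop:overlap}(a). In part (b), the direction estimator is a normalized average. Also, $\psi^*$ is bounded, so any interval $\mathcal K$ may be used.

For part (c), put $q_c=\kappa^2/(\kappa^2+v_c)$. Then $I(q)>0$ for $q>q_c$ and $I(q)=0$ for $q<q_c$. If $\delta<\delta_c$, some $\delta'\in D$ larger than $\delta$ has $q^*(\delta')>q_c$. Discarding pairs shows that some $q>q_c$ is attainable at $\delta$. If $\delta>\delta_c$, strict monotonicity gives $\delta'\in D$ smaller than $\delta$ with $q^*(\delta')<q_c$. Then some $q<q_c$ is unattainable at $\delta'$, and hence at $\delta$. The bounds on $\delta_c$ follow from Proposition~\ref{prop:overlap}(a), because $a(\kappa)^2=\kappa^2/\{2\pi(1+\kappa^2)\}$ for the probit link.
\end{proof}

\subsection{Auxiliary lemma}

\begin{lemma}\label{lem:entire}
Let $\E[\psi(\W,\X)^2]<\infty$ and $x\in\{0,1\}$. Then
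\[
b_x(z)=\int\psi(w,x)\varphi_v(w-z)\,dw
\]
is entire and satisfies $|b_x(z)|\le Ce^{|z|^2/(2v)}$. It vanishes identically only if $\psi(\cdot,x)=0$ almost everywhere.
\end{lemma}

\begin{proof}
The joint density of $(\W,\X)$ satisfies
\[
p_x(w)=\int\varphi_v(w-t)g_x(t)\varphi_{\kappa^2}(t)\,dt\ge c\int_{-1}^1\varphi_v(w-t)\,dt\ge c'\varphi_v(w),
\]
where the last step pairs $t$ with $-t$. Thus $\psi(\cdot,x)\in L^2(\varphi_v)$. The integral defining $b_x$ is then locally dominated, so $b_x$ is entire. The growth bound follows from Cauchy--Schwarz and
\[
\int\frac{|\varphi_v(w-z)|^2}{\varphi_v(w)}\,dw=e^{|z|^2/v}.
\]
On the imaginary axis, $b_x$ is a nonvanishing multiple of the Fourier transform of $\psi(\cdot,x)\varphi_v$. This proves the last claim.
\end{proof}

\end{document}
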